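# The Value of a Common Alternative: Rounds versus Bits in Distributed BH Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pournaderi and Xiang showed that when the nodes of a star network share one unknown alternative distribution, a single exchange of estimated null proportions matches the global Benjamini-Hochberg (BH) procedure asymptotically. We determine how closely any protocol can follow the global decisions. Our setting has a fixed number of nodes, $m$ independent p-values from regular two-group mixtures that cross the BH line transversally, and a fixed failure probability. For every fixed number $J$ of rounds and every budget of at least order $\log m$ bits, we bound the minimax number of disagreements from above and below. The bounds match up to a constant factor in the budget. In particular, reproducing every decision costs $\Theta(m^{1/(2^J-1)})$ bits per node under a common alternative, and $\Theta(m^{1/J})$ bits if the alternative densities may differ by a small constant. Under a common alternative, $O(\log m)$ bits suffice for exact agreement, and the optimal number of rounds is then $\log_2(\log m/\log\log m)+O(1)$. One more round gives finite-sample false discovery rate control whenever BH has it.

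## I. Introduction

The BH procedure [2] controls the false discovery rate (FDR) with a threshold that depends on all the p-values. When these are spread over a network, the threshold must be learned by communication. Pournaderi and Xiang [1] observed that little communication is needed if the nodes share an alternative distribution and differ only in their null proportions. Each node reports two numbers and then runs BH locally at an adjusted level. The extended version [3] implements this *proportion matching* with $O(\log m)$ bits. For root-$m$ consistent estimators it bounds the threshold error by $O_p(m^{-1/2}\log m)$, a range that holds about $\sqrt m\log m$ p-values.

We ask how far this accuracy can be improved, and how much the common alternative is worth. Let $\gamma\in[0,1]$ bound the differences between the alternative densities, so that $\gamma=0$ is the model of [1]. Under the regularity conditions of Section II, the best effect of a round with $T$ bits per node on the uncertainty $w$ in the number of rejections is, up to constants,
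$$
w\ \longmapsto\ \max\big\{\sqrt{w/T},\ \gamma w/T\big\},
$$
starting from $w=m$. One round with $O(\log m)$ bits therefore leaves $\Omega(\sqrt{m/\log m})$ disagreements, and a polynomial improvement on [1], [3] at that budget requires interaction. For exact agreement with fixed probability, the orders of the optimal costs are as follows.

| | Bits, 2 rounds | Bits, 3 rounds | Bits, fixed $J$ | Rounds, $\log^6m$ bits |
|---|---|---|---|---|
| $\gamma=0$ | $m^{1/3}$ | $m^{1/7}$ | $m^{1/(2^J-1)}$ | $\log\log m$ |
| fixed $\gamma>0$ | $m^{1/2}$ | $m^{1/3}$ | $m^{1/J}$ | $\log m/\log\log m$ |

Our protocol uses proportion matching as a predictor. Each node rescales its own empirical CDF to predict those of the other nodes, and the messages only correct the prediction. The lower bound covers all randomized protocols and allows unlimited feedback from the center.

Among existing methods, quantized QuTE [4] recovers the BH decisions with $O(m\log m)$ bits. Sample-and-forward [5] sends the empirical CDF on a grid, with a threshold error of the order of the grid spacing. Iterative BH protocols for sensors holding one p-value each appear in [7]. The recent work [6] obtains finite-sample FDR control with $O(\sqrt m\log m)$ bits, for interval procedures rather than BH. We know of no published lower bound for interactive protocols in this literature.

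The closest results on rounds concern other problems. Square-root contraction gives $O(\log\log m)$ passes for selection in random-order streams [8]. Doubly logarithmic lower bounds are known there and for the median of randomly partitioned data [9], [10]. A recursive lower bound for intersecting two curves appears in [11]. Our converse follows the general idea of round elimination [12], [13], applied directly to the sampling noise of the mixture model. Our encoder is Witsenhausen's coloring scheme [14].

Section II sets up the problem. Section III gives the protocol, and Section IV gives the lower bound and the resulting trade-offs.

## II. Background and Problem Settings

### A. Multiple Testing and the Global BH Procedure

There are $N\ge2$ nodes. Node $i$ holds $m_i$ p-values, and $m=\sum_i m_i$. We condition on these sizes and treat them as known. Fix $\alpha\in(0,1)$ and put $t_k=\alpha k/m$. Let $n_i(k)$ be the number of p-values at node $i$ that are at most $t_k$, and define
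$$
S(k)=\sum_i n_i(k)-k,\qquad K=\max\{0\le k\le m:S(k)\ge0\}.
$$
The global BH procedure rejects the p-values that are at most $t_K$. Since $S(m)\le0$ and $S$ falls by at most one per step, we have $S(K)=0$.

The false discovery proportion (FDP) is the fraction of rejections that are true nulls, taken to be zero if nothing is rejected. The FDR is its expectation.

### B. Distributed Testing: Problem Setting

All p-values are independent. Those at node $i$ have CDF
$$
G_i(t)=(1-r_i)\,t+r_iF_i(t),
$$
where the non-null proportion $r_i$ and the alternative CDF $F_i$ are unknown. Let $G=\sum_i(m_i/m)G_i$, and fix $\lambda,\kappa\in(0,1)$.

**Assumption 1 (regularity).** There are $\kappa\le t^-<t^+\le\alpha$ such that:

- (R1) $m_i\ge\kappa m$, $1-r_i\ge\kappa$ and $G_i(\lambda)-\lambda\ge\kappa$ for all $i$;
- (R2) $G(t)-G(s)\le(1-\kappa)(t-s)/\alpha$ for $t^-\le s\le t\le t^+$;
- (R3) $G(t^-)\ge t^-/\alpha+\kappa$, and $G(t)\le t/\alpha-\kappa$ on $[t^+,\alpha]$.

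**Assumption 2 (heterogeneity).** Every difference $F_i-F_l$ is $\gamma$-Lipschitz on $[0,1]$. Here $\gamma\in[0,1]$ may depend on $m$.

Conditions (R2) and (R3) quantify the crossing condition of [1]; see Lemma 3. Unlike [1], we do not assume that the null proportions can be estimated consistently.

Write $\mu_i(k)=\mathbb En_i(k)$, $\xi_i=n_i-\mu_i$ and $Z=\{k:t^-\le t_k\le t^+\}$. On $[mt^-/\alpha,mt^+/\alpha]$, the function $x\mapsto mG(\alpha x/m)-x$ has slope in $[-1,-\kappa]$. It has a unique zero $x^*$ there, at distance at least $\kappa m$ from both endpoints.

A **$(J,T)$-protocol** has $J$ rounds and public randomness $U$. In each round, all nodes simultaneously send prefix-free binary messages to the center, which broadcasts them. A message may depend on $U$, the sender's p-values and the earlier rounds. Each node sends at most $T$ bits in total. At the end, each node decides on its own hypotheses. The center has no data, so no other feedback could be more informative.

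Let $D$ be the number of hypotheses on which the protocol and the global BH procedure disagree. For $B\ge1$, define
$$
\sigma(x)=\max\{\sqrt x,\gamma x\},\qquad \Delta_0(B)=m,\qquad \Delta_j(B)=\sigma\big(\Delta_{j-1}(B)/B\big).
$$
For $\gamma=0$, this gives $\Delta_J(B)=(mB)^{2^{-J}}/B$. We will use that $\sigma(\Lambda x)\ge\sqrt\Lambda\,\sigma(x)$ for $\Lambda\ge1$, that $\sigma(x)\le x$ for $x\ge1$, and that $\sigma(x)\ge1$ exactly when $x\ge1$.

Logarithms are in base 2. Constants $c,C>0$ may change from line to line and never depend on $m,J,T$ or $\gamma$. The same is true of the threshold implicit in "large $m$".

We use three standard facts. The DKW inequality [16] states that the empirical CDF of $n$ i.i.d. samples has uniform error greater than $x$ with probability at most $2e^{-2nx^2}$. In addition, for every integer $0\le v\le n$,
$$
\mathbb P\big(\mathrm{Bin}(n,\theta)=v\big)\le\frac{C}{\sqrt{n\theta(1-\theta)}},\qquad
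\int_0^1\mathbb P\big(\mathrm{Bin}(n,\theta)=v\big)\,d\theta=\frac1{n+1}.\tag{1}
$$

## III. Interactive Proportion Matching

Fix a failure probability $\delta\in(0,1/2)$. In this section, constants depend only on $\alpha,\lambda,N,\kappa,\delta$. The protocol knows these quantities and $\gamma$.

### A. Algorithm

Let $M=M_0J$, and let $B$ be an integer with $32C_1M/\kappa\le B\le m$. The constants $M_0,C_1,C_2\ge1$ are chosen below. Set
$$
w_0=m,\qquad L_j=\lceil w_{j-1}/B\rceil,\qquad w_j=\lceil C_1M\sigma(L_j)\rceil .
$$
Then $L_1,w_1\le\kappa m/8$, and both sequences are nonincreasing. Write $[k]_j=L_j\lfloor k/L_j\rfloor$. For any function $f$, write $f(a,k]=f(k)-f(a)$.

In its first message, each node $l$ reports its empirical CDF value $\hat G_l(\lambda)$. Node $i$ then predicts $n_l$ from its own data by
$$
p_{il}(k)=m_l\Big[t_k+\hat\rho_{il}\Big(\frac{n_i(k)}{m_i}-t_k\Big)\Big],\qquad
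\hat\rho_{il}=\frac{\hat G_l(\lambda)-\lambda}{\hat G_i(\lambda)-\lambda}.
$$
The factor $\hat\rho_{il}$ is a ratio of Storey's estimates [17] of the non-null proportions. Let $\rho_{il}$ be its population version. When $\gamma=0$ the biases cancel, and $\rho_{il}=r_l/r_i$.

For each $P\le2B+1$, color $\mathbb Z^P$ so that distinct points at $\ell_1$ distance at most $2C_2MB$ have different colors. Greedy coloring needs no more colors than there are points in a ball of that radius. Hence $(CM)^{2B+1}$ colors suffice.

Each node $l$ keeps an estimate $\hat K_l$, initially $0$. Round $j$ has three steps.

**(1) Describe a window.** Node $l$ uses the integer window
$$
V_l=[0,m]\cap[\hat K_l-w_{j-1},\hat K_l+w_{j-1}].
$$
Let $a_0<\dots<a_P$ be the values of $[k]_j$ for $k\in V_l$, so that $P\le2B+1$. Put $v_p=\lfloor n_l(a_p)/\sigma(L_j)\rfloor$. The node sends the header $(\hat K_l,n_l(a_0))$ and the color of $(v_p-v_{p-1})_{p=1}^P$. For $j\ge2$, the header is encoded as a difference from the previous one, using $O(\log(2w_{j-2}))$ bits.

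**(2) Decode by proportion matching.** For each $l$, node $i$ finds the point of the announced color within $\ell_1$ distance $C_2MB$ of
$$
\big(p_{il}(a_{p-1},a_p]/\sigma(L_j)\big)_{p=1}^P .
$$
There is at most one such point. Together with the header, it determines $v_0,\dots,v_P$.

**(3) Update the threshold.** For $k\in V:=\bigcap_lV_l$, and for the corresponding grid points, node $i$ computes
$$
\hat S_i(k)=\sum_l\Big(\sigma(L_j)\Big\lfloor\frac{n_l([k]_j)}{\sigma(L_j)}\Big\rfloor+p_{il}([k]_j,k]\Big)-k .
$$
It sets $\hat K_i$ to the largest $k\in V$ with $\hat S_i(k)\ge0$ and $\hat S_i([k]_j)\ge0$. If there is none, it takes $\min V$.

After round $J$, node $i$ rejects its p-values that are at most $t_{\hat K_i}$. If a step is undefined or a header overflows, a default value is used, so message lengths are always respected.

### B. Agreement with the Global BH

The first lemma controls the noise around the random index $K$ without a logarithmic loss. Its proof is in the appendix.

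**Lemma 1.** Let Assumption 1 hold and fix $c_1\in(0,1)$. There is $M_0$, not depending on $C_1$, such that for large $m$ the following hold with probability at least $1-\delta$, simultaneously for all $i,l,j$.

- (i) $|K-x^*|\le C\sqrt m$ and $|\hat\rho_{il}-\rho_{il}|\le C/\sqrt m$, with $C$ not depending on $c_1$. Also, $S(k)\le-\kappa m/2$ for $\max Z<k\le m$.
- (ii) $|\xi_i(k)-\xi_i(K)|\le M_0+c_1|k-K|$ for $k\in Z$.
- (iii) $|\xi_i([k]_j,k]|\le M\sqrt{L_j}+c_1|k-K|$ whenever $k,[k]_j\in Z$.
- (iv) $\sum_a|\xi_i(a,a+L_j]|\le MB\sqrt{L_j}$. The sum is over the multiples $a$ of $L_j$ with $[a,a+L_j]\subseteq[0,m]\cap[K-3w_{j-1},K+3w_{j-1}]$.

**Lemma 2.** Under Assumptions 1 and 2, the constants can be chosen so that the following hold on the event of Lemma 1. All messages are decoded correctly, and $|\hat K_i-K|\le w_j$ after round $j$. At the end, $D\le C_3w_J$ for a constant $C_3\ge1$. If $L_J=1$, then $\hat K_i=K$ for all $i$.

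*Proof.* Put $H_i(k)=G_i(t_k)-t_k$. The prediction error is
$$
e_{il}:=n_l-p_{il}=\xi_l-\frac{m_l}{m_i}\hat\rho_{il}\,\xi_i+m_l(H_l-\hat\rho_{il}H_i).
$$
For every $t$,
$$
G_l(t)-t-\frac{r_l}{r_i}\big(G_i(t)-t\big)=r_l\big(F_l(t)-F_i(t)\big).
$$
The right side is $\gamma$-Lipschitz and vanishes at $t=1$. Taking $t=\lambda$ gives $|\rho_{il}-r_l/r_i|\le\gamma/\kappa$. Also $\rho_{il}\le1/\kappa$. By (i), for $a\le k$,
$$
|e_{il}(a,k]|\le C\Big(|\xi_l(a,k]|+|\xi_i(a,k]|+(m^{-1/2}+\gamma)\big(\mu_i(a,k]+k-a\big)\Big).\tag{2}
$$
Note that $(m^{-1/2}+\gamma)L_j\le2\sigma(L_j)$, and that $\mu_i(a,k]\le k-a$ within $Z$.

We proceed by induction on $j$. Suppose that all estimates are within $w_{j-1}$ of $K$, as they are for $j=1$. Then $K\in V$, and every grid point used lies within $3w_{j-1}$ of $K$. For $j\ge2$ these points lie in $Z$.

*Decoding.* The header differences are $O(w_{j-2})$. This is trivial for $j=2$ and follows from (ii) for $j\ge3$.

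Over any node's grid, $\sum_p(\mu_i(a_{p-1},a_p]+L_j)\le CBL_j$. For $j=1$ this holds because the sum is at most $2m$, and for $j\ge2$ it follows from (R2). By (2) and (iv), the true and predicted vectors in step (2) have $\ell_1$ distance at most
$$
P+\frac1{\sigma(L_j)}\sum_p|e_{il}(a_{p-1},a_p]|\le C_2MB
$$
for a suitable $C_2$. Decoding is therefore correct.

*Updating.* Choose $c_1$ small. By $S(K)=0$, (R2) and (ii), for $k\in Z$,
$$
\begin{aligned}
S(k)&\le-\tfrac{3\kappa}4(k-K)+NM_0&&\text{if }k\ge K,\\
S(k)&\ge\tfrac{3\kappa}4(K-k)-NM_0&&\text{if }k\le K.
\end{aligned}\tag{3}
$$
By (2) and (iii), whenever $k,[k]_j\in Z$,
$$
|\hat S_i(k)-S(k)|\le CM\sigma(L_j)+\tfrac\kappa4|k-K|.
$$
Take $C_1$ large. For such $k$, we then have $\hat S_i(k)<0$ if $k\ge K+w_j$, and $\hat S_i(k)>0$ if $k\le K-w_j$.

At grid points $\hat S_i\le S$. Any $k$ that qualifies in step (3) thus has $[k]_j\le K$. If this $k$ exceeds $K$, then $k$ and $[k]_j$ are within $L_j$ of $K$ and lie in $Z$, so $k<K+w_j$.

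In the other direction, $K-w_j$ qualifies if it belongs to $V$. If it does not, then $K-w_j<\min V\le K$. This completes the induction.

Finally, $D\le\sum_in_i(K-w_J,K+w_J]\le C_3w_J$ by (R2) and (ii). If $L_J=1$, then $\hat S_i=S$ on $V$, and so $\hat K_i=K$. ∎

**Theorem 1.** There is a constant $C$ such that the following holds for large $m$ and $1\le J\le\log m$. Suppose that $T\ge C(J^4+J\log m)$, or that $\gamma=0$ and $T\ge C(J^4+\log m)$. Then there is a deterministic $(J,T)$-protocol such that, on every instance satisfying Assumptions 1 and 2,
$$
\mathbb P\Big(D\le\Delta_J\big(T/(CJ^4)\big)\Big)\ge1-\delta .
$$

*Proof.* The colors cost $O(JB\log(CM))=O(J^2B)$ bits. They fit into $T/2$ bits if we take $B=\min\{m,\lfloor T/(C_4J^2)\rfloor\}$ with $C_4$ large. This $B$ is admissible when $C$ is large.

The headers cost $O(J\log m)$ bits. If $\gamma=0$, then $w_j\le2C_1M\sqrt{w_{j-1}}$, so $w_j\le(2C_1M)^2m^{2^{-j}}$. In that case they cost only $O(\log m+J^2)$ bits. Either way, the budget is met.

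If $B=m$, every $L_j$ equals one and Lemma 2 gives $D=0$. Otherwise, put $B'=T/(CJ^4)$ and $\Lambda=(2C_1C_3M)^2$. For large $C$ we have $B\ge2\Lambda B'$.

We claim that for every $j\ge1$, either $L_j=1$ or $C_3w_j\le\Delta_j(B')$. Suppose that $L_j>1$. Then $j=1$ or $L_{j-1}>1$, so by induction $w_{j-1}\le\Delta_{j-1}(B')$. It follows that
$$
L_j\le\frac{2w_{j-1}}B\le\frac{\Delta_{j-1}(B')}{\Lambda B'},\qquad
w_j\le\frac{2C_1M\Delta_j(B')}{\sqrt\Lambda}=\frac{\Delta_j(B')}{C_3}.
$$
The claim for $j=J$ and Lemma 2 prove the theorem. ∎

### C. Finite-Sample FDR Control

When the bound of Theorem 1 is below one, exact agreement can be certified without trusting the model.

**Proposition 1.** In Theorem 1, suppose that $\Delta_J(T/(CJ^4))<1$. With one more round and $O(\log m)$ more bits per node, the protocol can be made to output, on every input, either the global BH rejection set or the empty set. Under Assumptions 1 and 2, it outputs the BH set with probability at least $1-\delta$.

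Its FDP thus never exceeds that of BH. It controls the FDR whenever BH does, for example under positive regression dependence [15].

*Proof.* Put $n_i(k)=n_i(m)$ for $k>m$. For a small constant $\epsilon$, define
$$
d_0=0,\qquad h_p=1+\lfloor\epsilon d_p\rfloor,\qquad d_{p+1}=d_p+h_p,
$$
and stop once $d_p\ge m$. This takes $O(\log m)$ steps. Node $i$ sends $\hat K_i$, $n_i(\hat K_i)$ and the bounded integers
$$
y_{ip}=\min\Big\{\big\lceil n_i(\hat K_i,\hat K_i+d_{p+1}]/h_p\big\rceil,\ \lceil1/\epsilon\rceil\Big\}.
$$
The nodes accept if all $\hat K_i$ have a common value $k$, if $S(k)=0$, and if $h_p\sum_iy_{ip}\le d_p$ for all $p$. Otherwise nothing is rejected.

Suppose they accept. No truncation occurred, because $h_p/\epsilon>d_p$. For $d_p<d\le d_{p+1}$ we therefore have $S(k+d)\le d_p-d<0$. Hence $k=K$.

Conversely, the proof of Theorem 1 shows that $L_J=1$, so $k=K$ on the event of Lemma 1. The tests with $h_p=1$ pass by the definition of $K$. By (3) and Lemma 1(i),
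$$
\sum_in_i(K,K+d]\le(1-\kappa/2)d+NM_0\qquad\text{for all }d\ge0 .
$$
If $h_p>1$, then $\epsilon d_p\ge1$ and $h_p\le2\epsilon d_p$. For small $\epsilon$, this gives
$$
h_p\sum_iy_{ip}\le\big[(1-\kappa/2)(1+2\epsilon)+NM_0\epsilon+2N\epsilon\big]d_p\le d_p .\qquad∎
$$

## IV. A Matching Lower Bound

### A. Hard Instances

The lower bound is local. It holds in every small neighborhood of any model of the following kind, even if the protocol knows that model.

**Assumption 3 (base model).** The sizes satisfy $m_i/m\to q_i>0$. A CDF $F$ with $F(\lambda)>\lambda$ and proportions $\bar r_i\in(0,1)$ are fixed. Put
$$
\bar r=\sum_iq_i\bar r_i,\qquad \beta^*=\frac{1/\alpha-1+\bar r}{\bar r},\qquad \tau^*=\sup\{t:F(t)=\beta^*t\}.
$$
We assume that $\tau^*>0$, that $F$ is continuously differentiable near $\tau^*$, and that $0<F'(\tau^*)\ne\beta^*$.

Gaussian shift alternatives are an example. Let $\mathcal N(\zeta,\gamma)$ consist of the instances in which, for every $i$, $|r_i-\bar r_i|\le\zeta$ and $F_i-F$ is continuously differentiable with $|(F_i-F)'|\le\zeta\gamma$. When $\gamma=0$, only the proportions vary.

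**Lemma 3.** Under Assumption 3, there are $\kappa,t^-,t^+$ such that, for small $\zeta$ and large $m$, every instance in $\mathcal N(\zeta,\gamma)$ satisfies Assumptions 1 and 2. Moreover, $t^-<\tau^*<t^+$, and $F'(t)$ and $F(t)-t$ are bounded below by positive constants on $[t^-,t^+]$.

*Proof.* By monotonicity, the largest $t$ with $F(t)\ge\beta^*t$ satisfies equality. Hence $F(t)<\beta^*t$ for $t>\tau^*$, and so $F'(\tau^*)<\beta^*$. Also $\tau^*\le1/\beta^*<\alpha$ and $F(\tau^*)>\tau^*$.

In the limiting base model, $G(t)-t/\alpha=\bar r\,(F(t)-\beta^*t)$. Taking $t^\pm$ close to $\tau^*$ gives (R2), the first part of (R3), and the two lower bounds. The rest of (R3) holds because $F$ is upper semicontinuous on the compact interval $[t^+,\alpha]$. Condition (R1) is immediate.

After decreasing $\kappa$, these inequalities persist for small $\zeta$ and large $m$. Assumption 2 holds when $\zeta\le1/2$. ∎

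From now on, constants may depend on the base model and on $\zeta$. Let $W$ be the largest power of two for which the integers $k_0,\dots,k_0+W$ lie in $Z$, where $k_0=\lfloor m\tau^*/\alpha\rfloor-W/2$. Then $cm\le W\le m$. Put $I=\{k_0+1,\dots,k_0+W\}$.

Decreasing $\zeta$ only strengthens the lower bound. We may therefore assume that $|x^*-m\tau^*/\alpha|\le W/4$ throughout the neighborhood. By DKW, $\mathbb P(K\notin I)=o(1)$ uniformly.

Let $L_1,\dots,L_J\le W$ be powers of two, chosen later and unrelated to those of Section III. The *level-$j$ blocks* are the intervals $(a,a+L_j]$ that partition $I$.

We place a prior on $\mathcal N(\zeta,\gamma)$. Draw each $r_i$ uniformly from $[\bar r_i-\zeta,\bar r_i+\zeta]$. For each node, level and block, draw $u_{ija}$ uniformly from $[0,1]$. All draws are independent. Set
$$
F_i(t)=F(t)+\frac{\zeta\gamma\alpha}{Jm}\sum_{j=1}^J\sum_a u_{ija}\,L_j\,\psi\Big(\frac{mt/\alpha-a}{L_j}\Big),
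$$
where $\psi(x)=x^2(1-x)^2$ on $[0,1]$ and $\psi=0$ elsewhere. Since $|\psi'|\le1$, we have $|(F_i-F)'|\le\zeta\gamma$, and $F_i$ is a CDF for small $\zeta$.

Probabilities below include the prior, while $\mu_i$ denotes the mean given the parameters. Let $X_i$ consist of the parameters and p-values of node $i$, and let $X_{-i}=(X_l)_{l\ne i}$. The $X_i$ are independent. With $c_0=\kappa^2\alpha$, (R1) and (R2) give
$$
c_0(k-a)\le\mu_i(a,k]\le k-a\qquad\text{for }a\le k\text{ in }Z.\tag{4}
$$

Given the coefficients $u_{ija}$, the count $n_i(k)$ at $k\in Z$ is a mixture of binomials. Its success probability is uniform on an interval of length at least $c$. By (1),
$$
\mathbb P(n_i(k)=v)\le C/m\qquad\text{for all }v\text{ and }k\in Z.\tag{5}
$$
The event $K=k$ forces $n_i(k)=k-\sum_{l\ne i}n_l(k)$. Hence every set $\mathcal S\subseteq I$ determined by $(X_{-i},U)$ satisfies
$$
\mathbb P(K\in\mathcal S)\le C\,\mathbb E|\mathcal S|/m.\tag{6}
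$$
Since $N\ge2$, this applies in particular to a set determined by a single $X_l$.

### B. Removing One Round

Fix a $(J,T)$-protocol, and let $\Pi_j$ be the messages of its first $j$ rounds. Define
$$
\varepsilon_j(s)=\sup\mathbb P(K\in\mathcal S).
$$
The supremum is over all nodes $i$ and all sets $\mathcal S\subseteq I$ determined by $(X_{-i},U,\Pi_j)$ with $\mathbb E|\mathcal S|\le s$. By (6), $\varepsilon_0(s)\le Cs/m$.

A node's messages can be informative about only a few blocks. If those blocks are likely to contain $K$, then the node could already locate $K$ one round earlier. The next lemma makes this precise.

**Lemma 4.** For $1\le j\le J$, $\eta\in(0,1/2)$ and $s\ge0$,
$$
\varepsilon_j(s)\le\varepsilon_{j-1}\Big(\frac{L_jT}\eta\Big)+C\Big(\eta+\frac1{L_j}+\frac{Js}{\eta^2\sigma(L_j)}\Big),
$$
where $C$ does not depend on $\eta$, $s$ or the block lengths.

*Proof.* Write $L=L_j$, and fix $i$ and $\mathcal S$ as in the definition of $\varepsilon_j(s)$. All blocks below have level $j$.

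Let $\Gamma$ consist of $r_i$, the coefficients of node $i$ at all levels other than $j$, and the values of $n_i$ at all block endpoints. The level-$j$ perturbations vanish at these endpoints. Given $\Gamma$, the level-$j$ coefficients are therefore still independent and uniform. It follows that the block contents
$$
Y_a=\big(n_i(a,k]\big)_{a<k\le a+L}
$$
are independent given $\Gamma$.

Let $P_a$ be the law of $Y_a$ given $\Gamma$. Let $Q_a$ be its law given $\mathcal F=(\Gamma,X_{-i},U,\Pi_j)$. We exclude three exceptional events and then bound what remains.

*Step 1: informative blocks.* Relative entropy with respect to a product law is superadditive. Given $(X_{-i},U)$, the transcript is determined by the bits of node $i$, so it takes at most $2^T$ values. Thus, in nats,
$$
\mathbb E\sum_a\mathrm{KL}(Q_a\|P_a)\le \mathrm I(X_i;\Pi_j\mid\Gamma,X_{-i},U)\le T .
$$
Call a block *informative* if $\mathrm{KL}(Q_a\|P_a)>\eta$, and let $\mathcal H$ be the union of these blocks. Then $\mathbb E|\mathcal H|\le LT/\eta$.

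For fixed $U$, the inputs that produce a given transcript form a product set. Its $i$-th factor consists of the inputs on which node $i$ would send its recorded messages. This factor depends only on $U$, $\Pi_{j-1}$ and the round-$j$ message of node $i$.

By independence, the law of $X_i$ given $\mathcal F$ is its law given $\Gamma$, conditioned on that factor. So $\mathcal H$ is determined by $(X_i,U,\Pi_{j-1})$. Since $X_i$ is part of $X_{-l}$ for any $l\ne i$,
$$
\mathbb P(K\in\mathcal H)\le\varepsilon_{j-1}(LT/\eta).
$$

*Step 2: blocks far from a crossing.* Call $(a,a+L]$ a *candidate* if $|S(a)|\le2NL$. This property is determined by $\mathcal F$. By (5), each block is a candidate with probability at most $CL/m$. The expected number of candidates is therefore at most $C$.

Suppose that $K$ lies in a block that is not a candidate. Since $S(K)=0$, some node has more than $2L$ p-values in that block. For a fixed node and block, this has probability at most $1/L$, by (4) and Chebyshev's inequality. Applying (6) to each node's set of such blocks shows that this case has probability at most $C/L$.

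*Step 3: points with little randomness.* Call $k\in(a,a+L]$ *typical* if it is at distance at least $\eta L$ from both endpoints and $n_i(a,a+L]\ge c_0L/2$. This property is determined by $\Gamma$. By (4) and Chebyshev's inequality, the expected number of atypical points is at most $CW(\eta+1/L)$. By (6), $K$ is an atypical point with probability at most $C(\eta+1/L)$.

Let $k$ be typical. Given $\Gamma$ and $u_{ija}$, the count $n_i(a,k]$ is binomial with at least $c_0L/2$ trials. Its success probability is
$$
\theta=\frac{\mu_i(a,k]}{\mu_i(a,a+L]}\in[c_0\eta,\,1-c_0\eta].
$$
The first part of (1) bounds its point probabilities by $C/\sqrt{\eta L}$.

The denominator of $\theta$ does not depend on $u_{ija}$, and $\psi\ge\eta^2/4$ on $[\eta,1-\eta]$. So $\theta$ is affine in $u_{ija}$, with slope at least $c\gamma\eta^2/J$. If $\gamma>0$, averaging over $u_{ija}$ and using the second part of (1) gives the further bound $CJ/(\gamma\eta^2L)$. Together, these yield
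$$
\max_vP_a\big(n_i(a,k]=v\big)\le\frac{CJ}{\eta^2\sigma(L)}=:b .
$$

*Step 4: the remaining blocks.* Let $E_a$ be the event that $S(k)=0$ for some typical $k\in\mathcal S\cap(a,a+L]$. Given $\mathcal F$, this event depends only on $Y_a$, and
$$
P_a(E_a)\le b\,|\mathcal S\cap(a,a+L]|.
$$
The variational inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$, with $f=\mathbf 1_{E_a}$, gives
$$
Q_a(E_a)\le\mathrm{KL}(Q_a\|P_a)+2P_a(E_a).
$$
Sum this over the candidates that are not informative, and take expectations. The result is at most $C\eta+2bs$.

If $K\in\mathcal S$, then one of these events $E_a$ occurs, or one of the exceptional events of Steps 1–3 does. Adding the four bounds proves the lemma. ∎

It remains to convert accurate decisions into a short list containing $K$.

**Lemma 5.** Let $w\ge1$, and let $\ell$ be a power of two with $4w/c_0\le\ell\le W$. There is a set $\mathcal S\subseteq I$, determined by $(X_1,U,\Pi_J)$, such that $|\mathcal S|\le2\ell$ and
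$$
\mathbb P(D<w)\le\mathbb P(K\in\mathcal S)+C/\ell+o(1).
$$

*Proof.* Partition $I$ into blocks of length $\ell$. Call a block *thin* if node 1 has fewer than $2w$ p-values in it. By (4), Chebyshev's inequality and (6), $K$ lies in a thin block with probability at most $C/\ell$.

Let $R_1$ be the number of rejections made by node 1. If $D<w$ and $K\in I$, then $K$ belongs to the interval
$$
\{k\in I:|n_1(k)-R_1|<w\}.
$$
Every block that meets this interval is thin, except possibly the first and the last. Take $\mathcal S$ to be the interval with the thin blocks removed. ∎

**Theorem 2.** Under Assumption 3, for every $\delta\in(0,1/2)$ and every small $\zeta>0$, there is a constant $C$ such that the following holds for large $m$ and all $J,T\ge1$. If $\Delta_J(CJ^{15}T)\ge1$, then every $(J,T)$-protocol satisfies
$$
\mathbb P\Big(D\ge\Delta_J\big(CJ^{15}T\big)\Big)\ge1-\delta
$$
on some instance in $\mathcal N(\zeta,\gamma)$.

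*Proof.* Let $\eta=\eta_0/J$ for a small constant $\eta_0$. Put $B=\eta^{-15}T$ and $\Delta_j=\Delta_j(B)$, and suppose that $\Delta_J\ge1$. Then $B\le\Delta_{j-1}\le m$ for $1\le j\le J$.

Choose $L_j$ to be the power of two in $[\eta^{-12}\Delta_{j-1}/B,\ 2\eta^{-12}\Delta_{j-1}/B)$. For small $\eta_0$,
$$
\eta^{-12}\le L_j\le2\eta^3m\le W,\qquad \sigma(L_j)\ge\eta^{-6}\Delta_j,\qquad L_jT/\eta\le2\eta^2\Delta_{j-1}.
$$
Set $s_0=2\eta^2m$, and $s_j=\eta^{-2}\Delta_j$ for $j\ge1$. Lemma 4 gives
$$
\varepsilon_j(s_j)\le\varepsilon_{j-1}(s_{j-1})+C(\eta+\eta^{12}+J\eta^2)\le\varepsilon_{j-1}(s_{j-1})+C\eta .
$$
Since $\varepsilon_0(s_0)\le C\eta^2$, we obtain $\varepsilon_J(s_J)\le C\eta_0$.

Apply Lemma 5 with $w=\Delta_J$ and with $\ell$ the power of two in $[w/\eta,2w/\eta)$. Because $w\le m/B\le\eta^{15}m$, this $\ell$ is admissible for small $\eta_0$. Also $2\ell\le s_J$. Hence
$$
\mathbb P(D<\Delta_J)\le C\eta_0+o(1)\le\delta
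$$
for small $\eta_0$ and large $m$. This probability is an average over the prior, so the bound holds on some instance. ∎

### C. The Cost of Exact Agreement

Fix a base model, a constant $\kappa$ as in Lemma 3, and $\delta\in(0,1/2)$. Call a protocol *exact* if $\mathbb P(D=0)\ge1-\delta$ on all instances of the given sizes that satisfy Assumptions 1 and 2.

**Corollary 1.** The following hold as $m\to\infty$.

- (a) For fixed $J$, and uniformly in $\gamma\in[0,1]$, the least budget of an exact $J$-round protocol has order
$$
T_J:=\max_{0\le j\le J-1}\ (m\gamma^j)^{1/(2^{J-j}+j-1)},
$$
where $0^0=1$. This equals $m^{1/(2^J-1)}$ for $\gamma=0$, and has order $m^{1/J}$ for fixed $\gamma>0$.
- (b) Let $\gamma=0$ and $C\log m\le T\le(\log m)^{O(1)}$, with $C$ large. The least number of rounds of an exact protocol is $\log(\log m/\log\log m)+O(1)$.
- (c) Let $\gamma>0$ be fixed and $\log^6m\le T\le(\log m)^{O(1)}$. The least number of rounds is $\Theta(\log m/\log\log m)$.
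- (d) With any number of rounds, an exact protocol needs $T\ge\log m-O(1)$.

*Proof.* We first show that $\Delta_J(B)\ge1$ if and only if $B\le T_J$. If $\Delta_J(B)\ge1$, the iterates are nonincreasing. The recursion then uses the linear branch of $\sigma$ for some number $j$ of steps, and the square-root branch afterwards. Replacing the last step by the square-root branch keeps the result at least one, so we may take $j\le J-1$. The result of this sequence of branches is at least one exactly when
$$
m(\gamma/B)^j\ge B^{2^{J-j}-1}.
$$
Conversely, every sequence of branches gives a lower bound on $\Delta_J(B)$. This proves the equivalence.

By Theorem 2, exactness requires $CJ^{15}T>T_J$. By Theorem 1, it is achieved once $T>CJ^4T_J$ and the side conditions of that theorem hold. For fixed $J$, those conditions follow from $T_J\ge m^{1/(2^J-1)}$. Also $\gamma m^{1/J}\le T_J\le m^{1/J}$. This proves (a).

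For the lower bounds in (b) and (c), we may assume $J\le\log m$. Exactness then requires $T_J\le(\log m)^{O(1)}$, which gives both bounds. For the upper bound in (b), take the least $J$ with $m^{1/(2^J-1)}\le\sqrt{\log m}$. For (c), take $J=\lceil\log m/\log\log m\rceil$.

For (d), use the prior with $\gamma=0$ and apply Lemma 5 with $w=1$. Given $(X_{-2},U)$, there are at most $2^T$ transcripts. The union of the corresponding sets $\mathcal S$ has at most $2^{T+1}\ell$ points. By (6),
$$
\mathbb P(D=0)\le C2^T\ell/m+C/\ell+o(1).
$$
Taking $\ell$ to be a large constant proves the claim. ∎

## V. Discussion

In the regular common-alternative model, the $O(\log m)$ bits of proportion matching are the right order for reproducing every global decision. They must, however, be spread over about $\log\log m$ rounds. The common alternative is essential to this speed, since an arbitrarily small fixed amount of heterogeneity raises the number of rounds to order $\log m/\log\log m$ at polylogarithmic budgets. Corollary 1(a) also shows how much heterogeneity is harmless. For example, two rounds cost order $\max\{m^{1/3},\sqrt{\gamma m}\}$ bits, so the common-alternative rate survives exactly when $\gamma=O(m^{-1/3})$.

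Our results keep $N$ and $\delta$ fixed, and the protocol uses known bounds $\kappa$ and $\gamma$. The decoder is not computationally efficient, and the factors $J^4$ and $J^{15}$ are not optimized. The heterogeneous hard instances have continuous but oscillating densities near $\tau^*$, so concave or uniformly smooth alternatives may admit better rates. We leave these cases, and growing networks, open.

## Appendix

*Proof of Lemma 1.* By DKW, with probability at least $1-\delta/4$, all the counting functions are uniformly within $C\sqrt m$ of their means. We have $\mathbb ES(k)\le-\kappa(k-x^*)$ for $x^*\le k\le m$, and $\mathbb ES(k)\ge\kappa(x^*-k)$ for $k\in Z$ below $x^*$. Together with (R1) and (R3), this gives (i).

For $j=1$, the sum in (iv) does not depend on $K$. By Cauchy-Schwarz, its mean is at most $\sqrt{Bm}\le B\sqrt{L_1}$. This case therefore fails with probability at most $N/M$.

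For the other claims, we use the maximal inequality
$$
\mathbb E\max_{a\le k,k'\le a'}|\xi_i(k)-\xi_i(k')|^2\le C\mu_i(a,a'].\tag{7}
$$
To prove it, condition on $\nu=n_i(a,a']$. By DKW, the conditionally centered process has expected squared supremum at most $C\nu$. The conditional and unconditional means differ by at most $|\nu-\mathbb E\nu|$, and $\operatorname{Var}\nu\le\mathbb E\nu$.

Fix an integer $z$ with $|z-x^*|\le C\sqrt m$. Let $\mathcal B_z$ be the event that (ii), (iii), or (iv) with $j\ge2$ fails when $K$ is replaced by $z$. All intervals involved lie in $Z$, where $\mu_i(a,a']\le a'-a$.

For (ii), group the points $k$ by $2^n\le|k-z|<2^{n+1}$. By (7), the failure probability is at most
$$
C\sum_{n\ge0}\frac{2^n}{(M_0+c_12^n)^2}\le\frac C{M_0}.
$$
For (iii), fix $j$. A bounded number of grid blocks have distance from $z$ in $[nL_j,(n+1)L_j)$. By (7), the failure probability is at most
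$$
C\sum_{n\ge0}\frac{L_j}{(M\sqrt{L_j}+c_1nL_j)^2}\le\frac CM .
$$
For (iv), there are at most $6B$ terms, each with mean at most $\sqrt{L_j}$. Markov's inequality again gives $C/M$. Summing over $j$ and using $M=M_0J$, we find $\mathbb P(\mathcal B_z)\le C/M_0$.

We now pass from $z$ to $K$. Let $\mathcal G$ record the p-values of node 1 that lie in $(t^-,\alpha]$, together with all data at the other nodes. Every $\mathcal B_z$ is determined by $\mathcal G$.

Let $\nu'$ be the number of remaining p-values at node 1. By (R1), $\nu'\ge cm$ except with probability $e^{-cm}$. Given $\mathcal G$, the number of these that are at most $t^-$ is binomial, with $\nu'$ trials and success probability
$$
\frac{G_1(t^-)}{G_1(t^-)+1-G_1(\alpha)}\in[\kappa^2,\,1-\kappa(1-\alpha)].
$$
By (1), $\mathbb P(S(z)=0\mid\mathcal G)\le C/\sqrt m$ on $\{\nu'\ge cm\}$. Since $K=z$ implies $S(z)=0$,
$$
\mathbb P\big(|K-x^*|\le C\sqrt m,\ \mathcal B_K\big)\le e^{-cm}+\sum_{|z-x^*|\le C\sqrt m}\frac C{\sqrt m}\,\mathbb P(\mathcal B_z)\le e^{-cm}+\frac C{M_0}.
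$$
Taking $M_0$ large completes the proof. ∎

## References

[1] M. Pournaderi and Y. Xiang, "Communication-efficient distributed multiple testing for large-scale inference," *IEEE ISIT*, 2022. arXiv:2201.13008.

[2] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *J. R. Stat. Soc. B*, 1995.

[3] M. Pournaderi and Y. Xiang, "On large-scale multiple testing over networks: an asymptotic approach," arXiv:2211.16059.

[4] A. Ramdas, J. Chen, M. Wainwright, and M. Jordan, "QuTE: decentralized multiple testing on sensor networks with false discovery rate control," arXiv:2210.04334.

[5] M. Pournaderi and Y. Xiang, "Sample-and-forward: communication-efficient control of the false discovery rate in networks," arXiv:2210.02555.

[6] M. Pournaderi, "Finite-sample FDR control for greedy aggregation over networks," arXiv:2609.14170.

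[7] E. B. Ermis and V. Saligrama, "Distributed detection in sensor networks with limited range multimodal sensors," *IEEE Trans. Signal Process.*, vol. 58, no. 2.

[8] S. Guha and A. McGregor, "Stream order and order statistics: quantile estimation in random-order streams," *SIAM J. Comput.*, 2009.

[9] A. Chakrabarti, T. S. Jayram, and M. Pătraşcu, "Tight lower bounds for selection in randomly ordered streams," *SODA*, 2008.

[10] A. Chakrabarti, G. Cormode, and A. McGregor, "Robust lower bounds for communication and stream computation," *Theory of Computing*, vol. 12, no. 10, 2016.

[11] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617.

[12] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, 1998.

[13] P. Sen and S. Venkatesh, "Lower bounds for predecessor searching in the cell probe model," *J. Comput. Syst. Sci.*, 2008.

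[14] H. S. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Inf. Theory*, 1976.

[15] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, 2001.

[16] P. Massart, "The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality," *Ann. Probab.*, 1990.

[17] J. D. Storey, "A direct approach to false discovery rates," *J. R. Stat. Soc. B*, 2002.
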